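# MIXTURES ALONG AN UNKNOWN CURVE: EFFICIENCY OF MAXIMUM LIKELIHOOD AS THE NUMBER OF TRIALS GROWS

Claude

*Autonomous unpublished manuscript*

Each of $N$ individuals supplies $n$ independent, identically distributed trials, governed by a common parameter $\beta$ and by a real number drawn from an unknown mixing distribution. Can we trust the usual likelihood inferences about $\beta$ when the mixing distribution is fitted nonparametrically? We show that we can, for regular analytic models with a compact parameter set and an exponential moment, when $n,N\to\infty$ and $\log N=o(n/\log^2n)$. The Kiefer–Wolfowitz estimator is then asymptotically normal and efficient, and the likelihood ratio is asymptotically $\chi^2$. This holds uniformly over parameters and mixing distributions kept away from the boundary. The result can fail when the mixing parameter has two or more dimensions. For the uniform mixture of binomials we also find the limiting probability that the observed histogram is itself a mixture.

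*Key words and phrases.* Mixture, geometry, structural parameter, incidental parameters, nonparametric maximum likelihood, profile likelihood, Rasch model.

## 1. Introduction

A mixture of binomial distributions is the barycenter of a measure on a known curve. In testing and in panel data the curve usually involves unknown parameters, and these are often what we most want to know. The problem then takes the following form. A single trial has density $\exp l(y;\beta,\theta)$, where $\beta\in\mathbf R^d$ and $\theta$ is real. Let $h_{\beta,\theta}(x)$ be the density of $n$ independent trials $x=(y_1,\dots,y_n)$, and put

$$f_{\beta,G}(x)=\int h_{\beta,\theta}(x)\,dG(\theta).$$

Given independent observations $X_1,\dots,X_N$ from $f_0=f_{\beta_0,G_0}$, we maximize $\ell(\beta,G)=\sum_i\log f_{\beta,G}(X_i)$ over $\beta$ and over all distributions $G$. What is the distribution of the resulting estimator $\hat\beta$?

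We answer this question for regular analytic models, specified in Section 2, when

$$n\to\infty,\qquad N\to\infty,\qquad \log N=o(n/\log^2n).\tag{1}$$

Thus $n$ need only grow faster than $\log N(\log\log N)^2$. The estimator is asymptotically normal, with no bias and the least possible variance, and profile likelihood regions have their nominal coverage. We need no sufficient statistic for $\theta$. The distribution $G_0$ must be supported away from the ends of the parameter interval, but it may be discrete, continuous or singular, and may change with $N$.

The question has a long history. Neyman and Scott [19] showed that fitting a separate $\theta$ to each individual can be inconsistent. Kiefer and Wolfowitz [14] proposed fitting $G$ instead, and proved consistency under identifiability. Their method entered psychometrics and econometrics through work such as [2] and [13]. For fixed $n$, efficiency has been established in models with special structure, notably by van der Vaart [21]; see also [18]. In general $\beta$ need not even be identifiable when $n$ is fixed [4].

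For the Rasch model there is a geometric argument [7], [17]. If the histogram of total scores lies in the convex set of mixtures, then $\hat\beta$ equals the conditional maximum likelihood estimator, whose behavior is known. Our starting point is the finding of Wood [23] that, for binomial mixtures, the histogram seldom lies in that set once $n$ reaches ten. Theorem 3 below shows that for the uniform mixture the required sample size is of order $4^n/\sqrt n$. A theory for longer tests must therefore deal with fits on the boundary of the model space.

When $n$ grows, fitting separate values of $\theta$ leaves a bias of order $1/n$, which generally matters unless $N=o(n)$. Explicit corrections are studied in [12] and [15], and corrections of higher order in [3] and [10]. The work closest to ours is that of Arellano and Bonhomme [1]. They showed that the leading bias of a random effects estimator is controlled by how well the fitted family approximates $G_0$. Cui and Xu [6] treat marginal likelihood with many items and a parametric latent distribution. Under (1), however, $N$ may exceed every power of $n$, so bias of every order must vanish. We know of no earlier result showing that unrestricted maximum likelihood achieves this in a general class of models.

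The proof rests on the thinness of the model space, a feature stressed in [23]. To high accuracy, the convex hull of the curve has dimension $O(\sqrt{n\log(Nn)})$. Up to a logarithm, the squared standardized error caused by fitting $G$ turns out to be at most this dimension divided by $n$.

Section 2 sets out the assumptions and the geometry. Section 3 gives a first approximation to the score, Section 4 prepares the removal of its bias, and Section 5 proves the main theorem. Examples and counterexamples follow in Section 6. We return to binomial histograms in Section 7 and conclude in Section 8.

## 2. The geometry of the fit

Let $\beta$ range over a compact convex set $\mathcal B\subset\mathbf R^d$ and $\theta$ over a compact interval $\Theta$, both with nonempty interior. We make two assumptions.

**(C1)** Each $l(y;\cdot)$ extends holomorphically to a fixed complex neighborhood of $\mathcal B\times\Theta$, on which $|l|\le b(y)$. Here $\sup_{\mathcal B\times\Theta}E_{\beta,\theta}\,e^{tb}<\infty$ for some $t>0$.

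**(C2)** Distinct values of $(\beta,\theta)$ give distinct distributions of a trial, and the Fisher information for $(\beta,\theta)$ is nonsingular on $\mathcal B\times\Theta$.

Fix a compact set $\mathcal B_0\subset\operatorname{int}\mathcal B$ and compact intervals $\Theta_0\subset\operatorname{int}\Theta_1$ and $\Theta_1\subset\operatorname{int}\Theta$. In Sections 2–5 we assume (1). We allow $\beta_0\in\mathcal B_0$ and the distribution $G_0$ on $\Theta_0$ to vary arbitrarily with $N$. The unobserved parameter of individual $i$ is $\theta_i$. Write $\Lambda=\log(Nn)$, and note that $e^{-cn}$ is eventually smaller than any fixed power of $1/(Nn)$. Positive constants $c,C$ do not depend on $n,N,\beta_0$ or $G_0$.

By Cauchy's estimates, each derivative of $l$ is $O(b)$ on a smaller neighborhood. Expectations of products of derivatives are therefore holomorphic, and may be differentiated under the integral sign. By (C2) and compactness, the Kullback–Leibler distance between two trial distributions is bounded above and below by multiples of the squared distance between their parameters.

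The efficient score of one trial and its information are

$$s=\partial_\beta l-\kappa\,\partial_\theta l,\qquad \kappa=\frac{E(\partial_\beta l\,\partial_\theta l)}{E(\partial_\theta l)^2},\qquad I(\beta,\theta)=E\,ss^T,$$

with expectations taken at $(\beta,\theta)$. The matrix $I$ is uniformly positive definite. Differentiating $Es=0$ gives

$$E\,\partial_\theta s=0,\qquad E\,\partial_\beta s=-I.\tag{2}$$

Let $L$ and $S$ be the sums of $l$ and $s$ over the $n$ trials. A subscript $i$ denotes evaluation at $X_i$. Put

$$Z=\sum_iS_i(\beta_0,\theta_i),\qquad J=\int I(\beta_0,\theta)\,dG_0(\theta).$$

Now fix $\beta$, and let $G$ be any maximizer of $\ell(\beta,\cdot)$. Maximizers exist by compactness. Set

$$k_i(\theta)=\frac{h_{\beta,\theta}(X_i)}{f_{\beta,G}(X_i)},\qquad D=\frac1N\sum_ik_i,\qquad \Pi_i(d\theta)=k_i(\theta)\,dG(\theta).$$

Thus $\Pi_i$ is the fitted posterior distribution. As in Lindsay [16], the curve lies on one side of a supporting hyperplane: $D\le1$, with equality on the support of $G$. If that support is interior to $\Theta$, then $D'=0$ and $D''\le0$ on it. Integrating against $G$ gives

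$$\frac1N\sum_i\Pi_i=G,\qquad \sum_i\Pi_i[\kappa\,\partial_\theta L_i]=0,\qquad \sum_i\Pi_i[(\partial_\theta L_i)^2]\le-\sum_i\Pi_i[\partial_\theta^2L_i].\tag{3}$$

In that case the fitted score $U(\beta)=\partial_\beta\ell(\beta,G)$ satisfies

$$U(\beta)=\sum_i\Pi_i[S_i(\beta,\theta)].\tag{4}$$

Our statements about $U(\beta)$ will hold for every choice of maximizer.

Consider next a single observation $X$ drawn from $h_{\beta',\theta'}$. Let $W$ be the supremum of $n^{-1/2}|L-EL|$ over a fixed, sufficiently small complex neighborhood of $\mathcal B\times\Theta$. By the mean value property, $W$ is at most a constant times the average of $n^{-1/2}|L-EL|$ over a larger neighborhood. Bernstein's moment generating function bound at each point, together with Jensen's inequality, gives

$$\Pr(W>t)\le C\exp\{-c\min(t^2,t\sqrt n)\}.\tag{5}$$

**LEMMA 1.** *For $(\beta,\theta)\in\mathcal B\times\Theta$, write $\delta=|\theta-\theta'|$ and $V=W^2+n|\beta-\beta'|^2$. Then:*

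(i) $L(\beta,\theta)-L(\beta',\theta')\le-cn(|\beta-\beta'|^2+\delta^2)+CW^2$.

(ii) $L(\beta,\theta)-L(\beta,\theta')\le-cn\delta^2+CV$.

(iii) $|S(\beta,\theta)-S(\beta',\theta')+nI(\beta',\theta')(\beta-\beta')|\le C(n\delta^2+V)$.

(iv) $n\delta^2\le C\{n^{-1}(\partial_\theta L(\beta,\theta))^2+V\}$, *provided that $\delta$ is below a fixed positive constant.*

PROOF. The functions $L-EL$ and $S-ES$ and their derivatives are $O(\sqrt nW)$, by Cauchy's estimates. The lower bound on Kullback–Leibler distance gives (i). The upper bound gives $L(\beta,\theta')-L(\beta',\theta')\ge-CV$, and hence (ii). Part (iii) is Taylor's theorem for $ES$, using (2). Finally,

$$E\,\partial_\theta L(\beta,\theta)=-nE(\partial_\theta l)^2(\theta-\theta')+O(n\delta^2+n|\beta-\beta'|),$$

which gives (iv). □

## 3. Estimating the structural parameter: a first approximation

The curvature inequality in (3) limits the spread of the fitted posteriors. This already places $\hat\beta$ within $O_P(1/n+(Nn)^{-1/2})$ of $\beta_0$.

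**LEMMA 2.** *Let $R=\{\beta:|\beta-\beta_0|^2\le C_0\Lambda/n\}$, where $C_0$ is a large constant. With probability tending to one, $\hat\beta\in R$ and, for all $\beta\in R$, every maximizer $G$ is supported in $\Theta_1$ and satisfies*

$$\max_iW_i^2\le C\Lambda,\qquad \max_i\Pi_i[n(\theta-\theta_i)^2]\le C\Lambda.\tag{6}$$

*Uniformly on $R$, we have $\int I(\beta_0,\theta)\,dG=J+o_P(1)$ and*

$$U(\beta)=Z-NnJ(\beta-\beta_0)+O_P(N)+o_P(Nn|\beta-\beta_0|).\tag{7}$$

PROOF. The first bound in (6) follows from (5), and we work on that event. Choosing for $G$ the empirical distribution of the $\theta_i$ gives

$$\max_G\ell(\beta_0,G)\ge\sum_iL_i(\beta_0,\theta_i)-N\log N.$$

Comparison with Lemma 1(i) shows that $\hat\beta\in R$.

Let $\beta\in R$. Since $D(\theta_i)\le1$ we have $k_i(\theta_i)\le N$, so Lemma 1(ii) gives

$$k_i(\theta)\le\exp\{C\Lambda-cn(\theta-\theta_i)^2\}.$$

Hence $D<1$ outside $\Theta_1$. Moreover, for a larger constant $C$, the set where $n(\theta-\theta_i)^2>C\Lambda$ has $\Pi_i$-measure at most $(Nn)^{-2}$. This proves (6). The assertion about $\int I\,dG$ follows from (6), the first identity in (3) and the law of large numbers.

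On our event $|\partial^2_\theta L_i|\le Cn$. The last part of (3), Lemma 1(iv) and the tail bound just obtained give

$$\sum_i\Pi_i[n(\theta-\theta_i)^2]\le C\Big(N+\sum_iV_i\Big)=O_P(N)+O(Nn|\beta-\beta_0|^2).$$

Inserting Lemma 1(iii) into (4) now yields (7). □

Since $Z$ is of order $\sqrt{Nn}$, the term $O_P(N)$ is negligible when $N=o(n)$. For larger $N$ we must do much better.

## 4. Estimating the structural parameter: removing the bias

Fix $A>0$, and let $R_A=\{\beta:|\beta-\beta_0|\le A/n\}$. Constants may now depend on $A$. For two densities put

$$\Delta(f,f')^2=\int\frac{(f-f')^2}{f+f'}.$$

This distance is within a factor $\sqrt2$ of Hellinger distance, and

$$\Big|\int g\,(f-f')\Big|\le\Delta(f,f')\Big(\int g^2(f+f')\Big)^{1/2}.\tag{8}$$

For one trial, the $\chi^2$ divergence between $(\beta_0,\theta)$ and $(\beta,\theta)$ is $O(|\beta-\beta_0|^2)$. Taking products and using joint convexity gives, for $\beta\in R_A$ and every $G$,

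$$\Delta(f_{\beta_0,G},f_{\beta,G})^2\le\int\frac{(f_{\beta_0,G}-f_{\beta,G})^2}{f_{\beta,G}}\le Cn|\beta-\beta_0|^2.\tag{9}$$

Vector-valued functions are treated one coordinate at a time. Let $\hat\theta(x)$ maximize $L(x;\beta_0,\cdot)$ and put $T(x)=S(x;\beta_0,\hat\theta(x))$. If $\beta,\beta'\in R_A$ and $X$ is drawn from $h_{\beta',\theta}$, then Lemma 1(ii) and (iii) give

$$|S(X;\beta,\theta)-T(X)|\le C(1+W^2).\tag{10}$$

The mean of $T$ is the source of the incidental parameter bias. Although $T$ is of order $\sqrt n$, its mean responds to a change in $G$ as if $T$ were bounded.

**LEMMA 3.** *For every distribution $G$ on $\Theta$,*

$$\Big|\int T\,(f_{\beta_0,G}-f_0)\Big|\le C\Delta(f_{\beta_0,G},f_0)+Ce^{-cn}.$$

PROOF. We suppress $\beta_0$. By (8) and (10), it suffices to construct a statistic $S^*$ such that, for every $\theta\in\Theta$,

$$|E_\theta S^*|\le Ce^{-cn},\qquad E_\theta|S^*-S(\theta)|^2\le C.\tag{11}$$

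The construction uses sample splitting and the Hoeffding decomposition, in the spirit of the corrected scores of [3], [10] and [15].

Divide the trials into three groups of nearly equal size. Let $t$ be the maximum likelihood estimate of $\theta$ from the third group, and condition on it. Put $Y=\partial_\theta l(y;t)$ and $\mu(\theta)=E_\theta Y$. Then $\mu(t)=0$ and $\mu'(t)\ge c$. There is therefore a fixed $\rho>0$ such that $\mu$ has a holomorphic local inverse on $|z|\le4\rho$, and

$$s(y;\mu^{-1}(z))=\sum_{k\ge0}a_k(y)z^k,\qquad |a_k|\le Cb\,(4\rho)^{-k}.$$

There is also a fixed $\delta_1>0$ such that $|\theta-t|\le\delta_1$ implies $|\mu(\theta)|\le\rho$ and $\mu^{-1}(\mu(\theta))=\theta$.

Let $e_k(Y)$ be the average of all products of $k$ values of $Y$ from distinct trials of the second group. With $K=\lfloor\alpha n\rfloor$ and $\alpha$ a small constant, define

$$S^{(1)}=\sum_{j\in\text{group }1}\ \sum_{k=0}^Ka_k(y_j)\,e_k(Y).$$

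Suppose first that $|\theta-t|\le\delta_1$, and write $\mu=\mu(\theta)$. Let $\tilde a_k$ be the Taylor coefficients at $\mu$ of the polynomial $\sum_{k\le K}a_kz^k$. Since $e_k(Y)=\sum_q\binom kq\mu^{k-q}e_q(Y-\mu)$, we have

$$S^{(1)}=\sum_{k=0}^KA_k\,e_k(Y-\mu),\qquad A_k=\sum_{j\in\text{group }1}\tilde a_k(y_j).$$

The truncation error is $O(2^{-K}b)$ on $|z|\le2\rho$. Hence $|\tilde a_k|\le Cb\rho^{-k}$, and

$$\tilde a_0=s(y;\theta)+O(2^{-K}b),\qquad \tilde a_1=\partial_\theta s(y;\theta)/\mu'(\theta)+O(2^{-K}b).$$

By (2), $EA_1^2\le Cn$. For $k\ge2$ we have $EA_k^2\le Cn^2\rho^{-2k}$.

The variables $e_k(Y-\mu)$ are orthogonal and independent of the first group. If $n_2$ is the size of the second group, their second moments are $(\operatorname{Var}Y)^k/\binom{n_2}k\le(Ck/n)^k$. It follows that $ES^{(1)}=EA_0=O(n2^{-K})$. For small $\alpha$ it also follows that

$$E\Big|S^{(1)}-\sum_{j\in\text{group }1}s(y_j;\theta)\Big|^2\le C+Cn^2\sum_{k=2}^K(Ck/n)^k\le C.$$

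The event $|\theta-t|>\delta_1$ has probability at most $Ce^{-c_1n}$, by Lemma 1(i) and (5). For every $t$, the conditional second moment of $S^{(1)}$ is at most $n^2C^{K+1}$. This event therefore contributes $O(e^{-cn})$ to both moments if $\alpha$ is small.

Permute the three groups cyclically and add the three statistics. Their sum satisfies (11). □

We turn to the thinness of the model space. For $\beta\in R_A$ and any $G$ on $\Theta_1$, write

$$f=f_{\beta,G},\qquad f_*=f_{\beta,G_0},\qquad \Delta=\Delta(f,f_*).$$

Let $P,P_*,P_0$ denote expectation under $f,f_*,f_0$, and let $P_N$ denote the sample average. Define

$$u=\frac f{f_*},\qquad \varphi=\frac{u-1}{u+1},\qquad \psi=\frac1f\int S(\beta,\theta)\,h_{\beta,\theta}\,dG,\qquad r=\psi-T.$$

Direct calculation gives

$$P\psi=0,\qquad (P+P_*)\varphi^2=\Delta^2,\qquad 2P_*\varphi=-\Delta^2.\tag{12}$$

Under $P$, the function $r$ is a conditional expectation of $S-T$. Let $M$ be a sufficiently large multiple of $\Lambda$. Apply Jensen's inequality to $r^2$ and to $(|r|-M/2)_+$. By (5) and (10),

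$$Pr^2\le C,\qquad P\big[|r|\,1\{|r|>M\}\big]\le1/N.\tag{13}$$

Let $g$ be $r\min(1,2u)$, truncated to lie in $[-M,M]$. Since $\varphi^2\ge1/9$ when $u\le1/2$,

$$(P+P_*)g^2\le3Pr^2\le C,\qquad |r-g|\le9M\varphi^2+|r|\,1\{|r|>M\}.\tag{14}$$

Finally put

$$m=\lceil\sqrt{n\Lambda}\,\rceil,\qquad \varepsilon_N^2=\frac{m\log n}N,\qquad \varepsilon_\beta=\varepsilon_N+\sqrt n\,|\beta-\beta_0|.$$

We use the following maximal inequality ([5], Corollary 5.1, with [22], Theorem 2.6.7). Suppose that a countable VC-subgraph class of index $v$ has envelope $F\le M$, and that its members have $L^2(P_0)$ norm at most $\sigma$. Then, with $H=\log(2+\|F\|_2/\sigma)$,

$$E\sup_w|(P_N-P_0)w|\le C\big\{\sigma\sqrt{vH/N}+MvH/N\big\}.\tag{15}$$

Our functions are pointwise continuous in $(\beta,G)$, so restriction to countable subclasses loses nothing.

**LEMMA 4.** *With suprema over $\beta\in R_A$ and all $G$ on $\Theta_1$,*

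$$\sup|(P_N-P_0)g|=O_P(\varepsilon_N+\Lambda\varepsilon_N^2),\qquad \sup\frac{|(P_N-P_0)\varphi|}{(\Delta+\varepsilon_\beta)^{3/2}}=O_P(\varepsilon_N^{1/2}).$$

PROOF. *Approximation.* We use Taylor expansion of the kernel, as in the moment matching arguments of [11]. Let $\Omega=\{x:\sum_jb(y_j)\le Cn\}$, with $C$ chosen so that $P_0(\Omega^c)\le e^{-n}$. On $\Omega$, each derivative of $L$ and $S$ is $O(n)$, and $f_*/f_0$ is bounded above and below.

Let $\bar h$ be the supremum of $h_{\beta,\theta}$ over $R_A\times\Theta$. Comparison with a grid of mesh $1/n$ gives $\int_\Omega\bar h\le Cn$. For real $\theta\in\Theta$ and small real $\tau$,

$$|h_{\beta,\theta+i\tau}(x)|\le e^{Cn\tau^2}\bar h(x),\qquad x\in\Omega,$$

because the first order change in $L$ is purely imaginary.

Divide $\Theta_1$ into $O(1/\omega)$ intervals of length at most $\omega=\sqrt{\Lambda/n}$. On the disc of radius $\omega$ about each midpoint, $h$ and $Sh$ are bounded by $e^{C\Lambda}\bar h$. Their Taylor polynomials of degree $O(\Lambda)$ therefore have error at most $\eta\bar h$ on the interval, where $\eta=(Nn)^{-5}$. Altogether there are $O(\Lambda/\omega)=O(m)$ coefficients, each a function of $x$.

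Round $\beta$ to a grid in $R_A$ of mesh $\eta/n^2$ containing $\beta_0$. Integrate the expansions against $G$, and divide by $f_*$ evaluated at the rounded value. We obtain approximations to $u$ and $ru$ with error at most $Cn\eta\bar h/f_0$ on $\Omega$; set them to zero elsewhere. For each grid point they belong to a fixed linear space of dimension $O(m)$.

Now $g$ is the truncation of $ru/\max(u,1/2)$. Thus $\varphi$ and $g$ are Lipschitz functions of $(u_+,ru)$, with constant $O(M)$. Substitute the approximations into these functions. All the resulting errors are bounded by

$$\mathcal E=\min(2M,\,Cn^2\eta\bar h/f_0)\,1_\Omega+2M\,1_{\Omega^c},$$

and $\|\mathcal E\|_2\le N^{-2}$ in $L^2(P_0)$ for large $N$.

For each grid point, the subgraphs of the approximations are fixed Boolean combinations of boundedly many positivity sets, drawn from linear spaces of dimension $O(m)$. There are $e^{O(\Lambda)}$ grid points, and $\Lambda\le m$. Sauer's lemma shows that both approximating classes have VC index $O(m)$.

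*The first bound.* By (14), $P_0g^2\le CP_*g^2+M^2e^{-n}\le C$. Apply (15) with $\sigma=C$ and $F=M$, so that $H=O(\log n)$.

*The second bound.* Take $\varepsilon\ge\varepsilon_N$, and consider the subclass on which $\Delta+\varepsilon_\beta\le\varepsilon$. There $P_0\varphi^2\le C\varepsilon^2$. A constant envelope would cost a factor $\log N$ in (15), so we construct a smaller one.

Since $\varphi=\tanh(\frac12\log u)$, replacing $\beta$ by $\beta_0$ changes $\varphi$ on $\Omega$ by at most $Cn|\beta-\beta_0|\le C\sqrt n\,\varepsilon$. Also $|\varphi|\le\min(1,|u-1|)\le3|\varphi|$. If $w$ is our approximation to $u-1$ at $(\beta_0,G)$, it follows that

$$\|\min(1,|w|)\|_2\le C\sqrt n\,\varepsilon.$$

These functions $w$ form a bounded subset of a single space of dimension $O(m)$. From among them choose a basis $(w_k)$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, each $w$ has coefficients of modulus at most two in this basis. Consequently

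$$2\sum_k\min(1,|w_k|)+C\sqrt n\,\varepsilon+C\mathcal E,$$

truncated at one, is an envelope for the approximating subclass. Its norm is at most $Cm\sqrt n\,\varepsilon$, so again $H=O(\log n)$.

By (15), the expected supremum of $|(P_N-P_0)\varphi|$ over the subclass is at most $C\varepsilon\varepsilon_N$. Take $\varepsilon=2^j\varepsilon_N$, divide by $\varepsilon^{3/2}$ and sum over $j\ge0$. The sum is $O(\varepsilon_N^{1/2})$, as required. □

## 5. The convergence theorem

Write $\ell(\beta)=\max_G\ell(\beta,G)$ for the profile loglikelihood.

**THEOREM 1.** *Assume* (C1), (C2) *and* (1)*. Let $(\hat\beta,\hat G)$ be any maximizer of the likelihood over $\mathcal B$ and all distributions on the interval $\Theta$. Then, uniformly over $\beta_0\in\mathcal B_0$ and all distributions $G_0$ on $\Theta_0$:*

(i) $\sqrt{Nn}\,(\hat\beta-\beta_0)=J^{-1}Z/\sqrt{Nn}+o_P(1)$*, and $(NnJ)^{1/2}(\hat\beta-\beta_0)$ converges in distribution to the standard normal law on $\mathbf R^d$.*

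(ii) *$2\{\ell(\hat\beta)-\ell(\beta_0)\}$ converges in distribution to $\chi^2_d$.*

PROOF. Uniformity is automatic, since $(\beta_0,G_0)$ may follow any sequence. We show that

$$U(\beta)=Z-NnJ(\beta-\beta_0)+o_P\big(\sqrt{Nn}+Nn|\beta-\beta_0|\big),\tag{16}$$

uniformly on a ball about $\beta_0$ which contains $\hat\beta$ with probability as near one as we please.

Passing to subsequences, we may suppose either that $N/n\to0$ or that $N/n$ is bounded away from zero. In the first case (16) follows from (7). In the second, (7) and $U(\hat\beta)=0$ give $\hat\beta-\beta_0=O_P(1/n)$, so it suffices to prove (16) on each $R_A$.

Let $\beta\in R_A$, let $G$ maximize $\ell(\beta,\cdot)$, and work on the event of Lemma 2. All estimates below are uniform in $\beta$ and $G$. By (4) and (12),

$$U(\beta)/N=(P_N-P)\psi=(P_N-P)r+(P_N-P)T.\tag{17}$$

*The distance to the fit.* We use the convexity argument of van de Geer [20]. We have $P_N(1/u)=\int D\,dG_0\le1$, and

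$$1/u=(1-\varphi)/(1+\varphi)\ge(1-\varphi)^2.$$

Thus $P_N\varphi^2\le2P_N\varphi$. Using (12), then Lemma 4 and (9),

$$\Delta^2+P_N\varphi^2\le2(P_N-P_0)\varphi+2(P_0-P_*)\varphi\le O_P(\varepsilon_N^{1/2})(\Delta+\varepsilon_\beta)^{3/2}+C\varepsilon_\beta\Delta.$$

It follows that

$$\Delta^2+P_N\varphi^2=O_P(\varepsilon_\beta^2).\tag{18}$$

*The term in $r$.* By (6), (10) and Lemma 1(iii), $\max_i|r(X_i)|\le C\Lambda$. We choose $M$ to exceed this bound. Then (13), (14) and (18) give

$$(P_N+P)|r-g|=O_P(\Lambda\varepsilon_\beta^2).$$

Next write

$$(P_N-P)g=(P_N-P_0)g+(P_0-P_*)g+(P_*-P)g.$$

Lemma 4 bounds the first term. By (14), the second is $O(\varepsilon_\beta)$ using (9), and the third is $O(\Delta)$ using (8). Hence

$$(P_N-P)r=O_P(\varepsilon_\beta+\Lambda\varepsilon_\beta^2).\tag{19}$$

*The term in $T$.* Write

$$(P_N-P)T=(P_N-P_0)T+\int T(f_0-f_{\beta_0,G})-\int T(f_{\beta,G}-f_{\beta_0,G}).$$

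The differences $T(X_i)-S_i(\beta_0,\theta_i)$ are independent, with mean $P_0T$ and bounded variance. The first term is therefore $Z/N+O_P(N^{-1/2})$. The second is $O_P(\varepsilon_\beta)$, by Lemma 3, (9) and (18).

In the third term, fix $\theta$ and replace $T$ by $S(\beta_0,\theta)$. By (8)–(10), this costs $O(\sqrt n|\beta-\beta_0|)$. Also

$$\int S(\beta_0,\theta)(h_{\beta,\theta}-h_{\beta_0,\theta})=nI(\beta_0,\theta)(\beta-\beta_0)+O(n|\beta-\beta_0|^2).$$

Integrating against $G$ and using Lemma 2, we obtain

$$(P_N-P)T=Z/N-nJ(\beta-\beta_0)+O_P(\varepsilon_\beta)+o_P(n|\beta-\beta_0|).\tag{20}$$

*Conclusion.* Condition (1) gives $m\log n=o(n)$, so $\varepsilon_N=o(\sqrt{n/N})$. Since $N\ge cn$, we have $\Lambda\varepsilon_N\to0$. On $R_A$ we have $\Lambda|\beta-\beta_0|\to0$. Therefore

$$\varepsilon_\beta+\Lambda\varepsilon_\beta^2=o\big(\sqrt{n/N}+n|\beta-\beta_0|\big),$$

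and (17), (19) and (20) prove (16).

Setting $U(\hat\beta)=0$ gives the expansion in (i). Given the $\theta_i$, the vector $Z$ is a sum of $Nn$ independent centered terms with bounded third moments, and its covariance is $Nn(J+o_P(1))$. Lyapunov's theorem completes (i).

The function $\ell(\cdot)$ is Lipschitz, and at each $\beta$ it is touched from below by $\ell(\cdot,G)$ for a maximizer $G$. Its derivative along any segment is thus given almost everywhere by $U$. Integrating (16) from $\beta_0$ to $\hat\beta$ yields

$$2\{\ell(\hat\beta)-\ell(\beta_0)\}=Z^TJ^{-1}Z/(Nn)+o_P(1),$$

which proves (ii). □

The variance in (i) cannot be improved. Consider the submodel

$$\theta_i=t_i-\kappa(\beta_0,t_i)^T(\beta-\beta_0),$$

with the $t_i$ drawn from $G_0$, and suppose that the $t_i$ are revealed. Taylor expansion shows that this more informative experiment is locally asymptotically normal, with score $Z$ and information $NnJ$. Hájek's convolution theorem then shows that $\hat\beta$ is efficient among regular estimators.

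## 6. Examples

**EXAMPLE 1.** Let a trial consist of one test item of each of $d+1$ types. The responses are independent, with success probabilities

$$F(\theta),\ F(\theta-\beta_1),\ \dots,\ F(\theta-\beta_d).$$

A logistic $F$ gives the Rasch model, and a normal $F$ gives the normal ogive model. Both satisfy (C1) and (C2) on compact parameter sets, although the conditional likelihood argument of [7] and [17] applies only to the first.

Condition (C1) also holds for probit and logit regression with bounded covariates drawn afresh at each trial, independently of $\theta$. It holds for every analytically parametrized exponential family whose natural parameter stays in the interior of its domain. This includes the normal example of Neyman and Scott.

**EXAMPLE 2.** Some upper limit on $N$ is necessary, because identification can fail as in [4]. Let a trial be a pair of independent Bernoulli variables with success probabilities $\theta$ and $\theta^\beta$, where $\Theta=[1/4,3/4]$ and $\mathcal B=[1,2]$. The mixture is determined by the integrals of $\theta^{j+k\beta}$ for $0\le j,k\le n$.

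Take $\beta_0=\sqrt2$ and $G_0$ uniform on a nondegenerate interval $\Theta_0$. These functions are linearly independent at $\beta_0$, so their Gram matrix is invertible for nearby $\beta$. We can therefore add a small linear combination of them to the uniform density so that $f_{\beta,G}=f_0$. For each $n$ there is thus some $\beta_n\ne\beta_0$, as close to $\beta_0$ as we wish, giving the same distribution of the data. If $\sqrt{Nn}\,|\beta_n-\beta_0|\to\infty$, no estimator can satisfy Theorem 1(i) uniformly.

The restriction to curves is also essential.

**THEOREM 2.** *Let a trial be normal in $\mathbf R^q$, with mean $\theta\in[-1,2]^q$ and covariance $\beta$ times the identity, where $\beta\in[1/2,2]$. Take $\beta_0=1$ and $G_0$ uniform on $[0,1]^q$, and put $\zeta=(qNn/2)^{1/2}(\hat\beta-1)$. As $n\to\infty$:*

(i) *If $q=2$ and $N=\lfloor\alpha n\rfloor$, with $\alpha>0$ sufficiently small, then $\zeta$ does not converge to a centered normal law.*

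(ii) *If $q\ge3$ and $N=\lfloor n^{5/4}\rfloor$, then $\zeta\to-\infty$ in probability.*

PROOF. With probability tending to one, all the individual means $\bar X_i$ lie in the interior of the parameter cube. Every maximum of $D$ then lies in their convex hull. Put $a_i=k_i/N$, evaluated at the joint maximizer. On the support of $\hat G$ we have $\sum a_i=1$ and $\theta=\sum a_i\bar X_i$. With $d_{ij}=|\bar X_i-\bar X_j|$, this gives

$$\sum_ia_i|\theta-\bar X_i|^2=\sum_{i<j}a_ia_jd_{ij}^2.$$

Since $a_i(\bar X_i)\le1$, we have $a_i(\theta)\le\exp(-n|\theta-\bar X_i|^2/4)$. Hence $a_ia_j\le(a_i+a_j)\exp(-nd_{ij}^2/16)$. Using $\int a_i\,d\hat G=1/N$, we obtain

$$\sum_in\,\Pi_i|\theta-\bar X_i|^2\le Q':=2\sum_{i<j}nd_{ij}^2\,e^{-nd_{ij}^2/16}.$$

Each $\bar X_i-\bar X_j$ has density at most one, so $EQ'\le CN^2n^{-q/2}$.

The sum of squares within individuals, $Q$, is $\chi^2$ on $qN(n-1)$ degrees of freedom. With probability tending to one, the first order condition in $\beta$ gives $\hat\beta\le(Q+Q')/(qNn)$. That is,

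$$\zeta\le\frac{Q-EQ}{\sqrt{2qNn}}-\frac{qN-Q'}{\sqrt{2qNn}}.$$

The first term has mean zero and variance at most one. In case (ii), $Q'=o_P(N)$ and $N/n\to\infty$, which proves the assertion. In case (i), $EQ'\le N$ for small $\alpha$. The right side then has mean at most $-c$ and uniformly integrable negative part, which rules out a centered normal limit for $\zeta$. □

## 7. How often is the histogram a mixture?

We return to the question studied by simulation in [23], Section 7. Let $B_n$ be the curve of binomial distributions $h_p$, $0\le p\le1$, and let $\Phi$ be the standard normal distribution function.

**THEOREM 3.** *Let $\hat f$ be the histogram of $N$ observations from the binomial mixture with uniform mixing distribution on $[0,1]$. If $n\to\infty$ and $N/n\to\infty$, then*

$$\Pr(\hat f\in\operatorname{co}B_n)=2\Phi\big(\pi^{3/4}n^{1/4}N^{1/2}\,2^{-n-1}\big)-1+o(1).$$

PROOF. Let $\mathcal L_k$ be the orthonormal Legendre polynomials on $[0,1]$. The map $w\mapsto\sum_xw(x)h_p(x)$, composed with its adjoint for the two uniform distributions, is the Bernstein–Durrmeyer operator. By [8], it has eigenfunctions $\mathcal L_k$ and eigenvalues

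$$\lambda_k=\frac{n!\,(n+1)!}{(n-k)!\,(n+k+1)!},\qquad k\le n.$$

For $1\le k\le n$, the unbiased estimator of $\mathcal L_k(p)$ therefore has mean zero and variance $1/\lambda_k$ under the uniform mixture. Let $\hat c_k$ be its sample mean. Then $\hat f\in\operatorname{co}B_n$ exactly when $\hat c$ lies in

$$\mathcal K=\operatorname{co}\{(\mathcal L_1(p),\dots,\mathcal L_n(p)):0\le p\le1\}.$$

Let $\gamma$ be the gauge function of $\mathcal K$, and let $\mathbf e_k$ be the coordinate vectors. Since $1\pm\mathcal L_k/\sqrt{2k+1}$ is a density, $\gamma(\pm\mathbf e_k)\le\sqrt{2k+1}$.

The canonical moments of the uniform distribution are $p_{2j-1}=1/2$ and $p_{2j}=j/(2j+1)$. Given its first $n-1$ moments, the $n$th ranges over an interval of length $\prod_{j<n}p_j(1-p_j)$, with the uniform value at relative position $p_n$ [9]. By Wallis's product this length is asymptotic to $\pi4^{-n}$. The leading coefficient of $\mathcal L_n$ is asymptotic to $4^n\sqrt{2/\pi}$. Hence $\gamma(\pm\mathbf e_n)\to\sqrt{2/\pi}$.

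Apply the same result with $n-1$ in place of $n$. For large $n$ and either sign, some point $\pm\mathbf e_{n-1}+t\mathbf e_n$ lies in $\mathcal K$. Average it with its image under $p\mapsto1-p$. For odd $n$ this gives $\pm\mathbf e_{n-1}\in\mathcal K$. For even $n$ it gives $t\mathbf e_n\in\mathcal K$, so $|t|\le2$. In both cases $\gamma(\pm\mathbf e_{n-1})\le3$.

Since $\lambda_{n-k}/\lambda_n=\binom{2n+1}k$, subadditivity of $\gamma$ yields

$$\sqrt{N\lambda_n}\,E|\gamma(\hat c)-\gamma(\hat c_n\mathbf e_n)|\le\frac3{\sqrt{2n+1}}+\sqrt{2n+1}\sum_{k=2}^{n-1}\binom{2n+1}k^{-1/2}=O(n^{-1/2}).$$

The mixture is uniform on $n+1$ points, so the standardized summands of $\hat c_n$ are bounded by $\sqrt{n+1}=o(\sqrt N)$. By the central limit theorem, $\sqrt{\pi N\lambda_n/2}\,\gamma(\hat c)$ converges to the modulus of a standard normal variable. The event in question is $\gamma(\hat c)\le1$, and $\lambda_n\sim\frac12\sqrt{\pi n}\,4^{-n}$. □

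For $n=5$ and $N=100,500,1000$, the limiting formula gives 0.42, 0.78 and 0.92. The simulations in [23], which use a discrete uniform mixing distribution, gave 0.38, 0.85 and 0.95. For $n=20$ the formula reaches one half only near $N=8\times10^{10}$.

## 8. Summary and discussion

The thinness of the convex hull of a curve has two effects. For the uniform mixture of binomials, it keeps the histogram outside the model space until the sample is exponentially large. For regular analytic curves under (1), it makes the fitting of $G$ asymptotically harmless to inference about $\beta$. The statistic $S^*$ appears only in the proof: the estimator needs no bias correction, no sample splitting and no choice of the number of support points.

Theorem 1 does not cover fixed $n$, dependent trials or a separate parameter for every test item. Example 2 shows that $N$ must be restricted, but we have not shown that (1) is the weakest possible restriction. Theorem 2 shows that the result does not extend as it stands from curves to surfaces.
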